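# Co-Learning a Binary Concept with a Teachable Human: Chatter Avoidance and Optimal Mismatch Exponents

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot that learns from a human is also teaching that human, so the usual mistake bounds of online learning no longer apply. We determine what replaces them for binary actions and worst-case situations. We assume only that, for some unknown concept in a known class, at most $n$ mismatches occur during any interval in which the robot follows that concept. Let the class have finite Littlestone dimension and thicket density $\rho$, and fix $n\ge2$. The best deterministic robot makes $\Theta(T^{\rho/(\rho+1)})$ mismatches in $T$ interactions. One algorithm attains this rate without knowing $n$ or $T$, and it never chatters. For randomized robots, when situations may depend on past actions, the optimal rate is $T^{1-1/\min\{n,\rho+1\}}$ up to a logarithmic factor. For infinite classes, a Rescorla-Wagner human with two hidden cues already forces the deterministic rate if the learning rate is below $1/2$. At learning rates of $1/2$ and above, a bounded number of mismatches is achievable.**

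## I. Introduction

When a human and a robot adapt to each other, their corrections can cancel, so that they never agree. Young, Yao and Zhang [1] called this *chatter*. They exhibited it for a two-expert algorithm facing a Rescorla-Wagner human [2], and they modified the algorithm to remove it. Their analysis concerns one repeated situation and one model of the human.

An online learner is usually asked to learn a *concept*, which assigns an action to each of many situations. If the human follows a fixed concept, the optimal deterministic mistake bound is the Littlestone dimension of the concept class, however long the interaction lasts [3]. It is natural to ask whether this guarantee survives when the human also learns. Deterministic robots are of particular interest, because predictable behavior is a design goal in this field [1], [4].

Several lines of work treat adaptive partners. De Farias and Megiddo [5] compete with finitely many experts by following each for increasingly long periods. Arora, Dekel and Tewari [6] bound policy regret against partners with bounded memory. Loftin and Oliehoek [7] show that cooperation can be impossible if the partner's adaptation time is unbounded. Goldreich, Juba and Sudan [8] succeed with unknown helpful partners by enumeration, and show that password-like partners make this cost necessary. Juba and Vempala [9] relate that theory to mistake bounds for goals whose success is sensed promptly.

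Technically, the closest work is the delayed ambiguous reinforcement model of Auer and Long [10], [11]. There the learner is told only that one of $r$ predictions was wrong, for a fixed $r$. In co-learning, the ambiguous stretch has no fixed length, and the interactions inside it that match cost nothing. This produces an infinite hierarchy of rates. In contrast, realizable apple tasting [12] and ambiguous online learning [13] each have only the exponents $0$, $1/2$ and $1$.

This paper makes three contributions, each for an arbitrary binary concept class of finite Littlestone dimension.

(1) We find the optimal exponent of the number of mismatches, for deterministic and for randomized robots, against humans who can be taught some concept of the class with $n$ mistakes (Theorem 4.7). The answer is governed by the thicket density $\rho$, an integer introduced by Bhaskar in model theory [14]. In particular, for $n\ge2$ no infinite class retains a finite mistake bound.

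(2) We give a deterministic algorithm that avoids chatter with every such human. It has the optimal deterministic rate simultaneously for all $n\ge 2$ and all horizons (Theorem 4.2).

(3) We locate the source of the cost in the human's ability to learn from *agreement*. Teachable humans who update only after mismatches admit a finite bound (Theorem 4.5). For deterministic robots, infinite classes and Rescorla-Wagner humans with two hidden cues, the two regimes meet at learning rate $1/2$ (Corollary 4.8).

## II. Problem Setup

Let $X$ be a nonempty set of situations. Let $H$ be a nonempty class of concepts $h:X\to\{-1,1\}$, known to the robot. At interaction $t$, the environment presents $x_t\in X$. The human and the robot simultaneously choose actions $A_t$ and $\lambda_t$ in $\{-1,1\}$, and both actions are revealed. There is a *mismatch* if $A_t\ne\lambda_t$, and a *match* otherwise. The robot *follows $h$* at time $t$ if $\lambda_t=h(x_t)$.

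The environment is any rule that gives $x_t$ as a function of $\lambda_1,\dots,\lambda_{t-1}$. A human is any rule

$$A_t=F_t(x_1,\lambda_1,\dots,x_{t-1},\lambda_{t-1},x_t).$$

Both rules are fixed before the robot draws any private random numbers. Random choices of these rules are covered by averaging.

### A. Human Learning Model

**Definition 2.1:** A human is *$(h,n)$-teachable* if, for all sequences of situations and robot actions, every time interval throughout which the robot follows $h$ contains at most $n$ mismatches. A human is *$n$-teachable* if this holds for some $h\in H$.

Thus the human has a mistake bound for one concept, valid from every reachable state. The robot is not told this concept, and the human need not be able to learn any other. A $0$-teachable human always plays $h(x_t)$, which is the setting of [3].

Define a counter by $c_h(0)=0$ and

$$c_h(t)=\begin{cases}c_h(t-1)+\mathbf 1[A_t\ne\lambda_t]&\text{if }\lambda_t=h(x_t),\\ 0&\text{otherwise.}\end{cases}$$

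A human is $(h,n)$-teachable exactly when $c_h$ can never exceed $n$. The counter does not increase at an interaction with $A_t=h(x_t)$.

**Lemma 2.1:** Suppose that the human is $(h,n)$-teachable and $c_h(s)=n$. If $t$ is the first mismatch after $s$, then $A_t=h(x_t)$.

*Proof:* If $c_h(\tau-1)=n$, then $A_\tau=h(x_\tau)$, since otherwise the action $\lambda_\tau=h(x_\tau)$ would raise the counter to $n+1$. If $\tau$ is a match, the robot therefore follows $h$ and the counter stays at $n$. Apply this for $\tau=s+1,\dots,t$. □

Our main example is the *two-cue Rescorla-Wagner human*. This human has a concept $h\in H$, a learning rate $\gamma\in(0,1)$ and two strengths $V^1,V^2\in(-1,1)$. A fixed sequence of cues $\kappa_t\in\{1,2\}$, which the robot cannot observe, selects the strength that is used and updated:

$$A_t=h(x_t)\operatorname{sgn}(V^{\kappa_t}),\qquad V^{\kappa_t}\leftarrow(1-\gamma)V^{\kappa_t}+\gamma\lambda_t h(x_t).\tag{1}$$

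Here $\operatorname{sgn}(0)=1$. Each strength measures the expectation that the robot will follow $h$ when that cue is present. With one cue and $h\equiv1$, this is the update rule used in [1].

**Lemma 2.2:** The human (1) is $(h,2n_\gamma)$-teachable, where $n_\gamma$ is the least integer with $(1-\gamma)^{n_\gamma}\le1/2$.

*Proof:* Consider an interval in which the robot follows $h$. After $j$ uses of a cue in this interval, its strength exceeds $1-2(1-\gamma)^j$. So only the first $n_\gamma$ uses of each cue can be mismatches. □

### B. Ranks of a Concept Class

For $G\subseteq H$, write $G_{x,y}=\{g\in G:g(x)=y\}$. The Littlestone dimension $d(G)$ is defined recursively. We have $d(\emptyset)=-1$, and $d(G)\ge0$ for nonempty $G$. Further, $d(G)\ge k+1$ if some $x$ satisfies both $d(G_{x,1})\ge k$ and $d(G_{x,-1})\ge k$.

If $d(H)=\infty$, even $0$-teachable humans force $T/2$ expected mismatches in $T$ interactions, by the standard random path through a shattered tree. **From now on we assume $d:=d(H)<\infty$.**

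For nonempty $G$, at most one of $G_{x,1}$ and $G_{x,-1}$ has dimension $d(G)$. As in [3], we can therefore fix a predictor $p_G:X\to\{-1,1\}$ with

$$d(G_{x,-p_G(x)})<d(G)\quad\text{for all }x.\tag{2}$$

A *list* is a sequence $(x_1,y_1),\dots,(x_L,y_L)$ of situations and actions. Its $i$-th *exit cell* in $G$ is

$$\{g\in G:\ g(x_j)=y_j\text{ for all }j<i,\ \ g(x_i)\neq y_i\}.$$

Deleting entries from a list can only enlarge the exit cells of the remaining entries.

**Definition 2.2:** For $L\ge2$, let $r_L(G)\ge0$ mean that $G\neq\emptyset$. Let $r_L(G)\ge k+1$ mean that some list of length $L$ has $r_L\ge k$ on all its exit cells in $G$. Set

$$\rho=\min_{L\ge2}r_L(H).$$

Each $r_L$ is monotone in $G$. The first two exit cells lie on opposite sides of $x_1$, so induction gives $r_L(G)\le d(G)$. Hence $\rho$ is an integer between $0$ and $d$.

Moreover, $\rho=0$ exactly when $H$ is finite. Exit cells are disjoint, which gives one direction. For infinite $H$, repeatedly split the current class by a situation and keep an infinite side. This produces arbitrarily long lists with nonempty exit cells.

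The $r_L$ are finite analogues of Shelah's local ranks, and $\rho$ equals the thicket density of [14], as explained after Lemma 4.1. The proofs use only Definition 2.2.

### C. Chatter and Its Cost

**Definition 2.3:** *Chatter* occurs if there are infinitely many mismatches. Let $D_T(H,n)$ be the smallest bound on the number of mismatches in the first $T$ interactions that a deterministic robot can guarantee against all environments and all $n$-teachable humans. Let $R_T(H,n)$ be the corresponding infimum for the expected number of mismatches of a randomized robot.

This notion of chatter includes the period-two cycle of [1]. Clearly $R_T\le D_T$.

## III. Mismatch Analysis

This section proves the lower bounds. We first find a common structure inside every class, and then build humans on it.

A *star tree* of depth $k$ and arity $L$ in $G$ is a complete $L$-ary tree of depth $k$ with the following labels. Each non-root node $u$ carries a pair $(x_u,y_u)$, and each leaf $z$ carries a concept $h_z\in G$. Whenever $z$ lies below the parent of $u$, we require

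$$h_z(x_u)=-y_u\iff z\text{ lies below }u.\tag{3}$$

A node counts as lying below itself. Depth one corresponds to the star sets of active learning [15].

**Lemma 3.1:** If $G=G_1\cup\dots\cup G_q$ and $r_{qL}(G)\ge k$, then $r_L(G_a)\ge k$ for some $a$.

*Proof:* The case $k=0$ is clear. For $k\ge1$, take a list of length $qL$ that witnesses the rank. By induction, each exit cell meets some $G_a$ in a class with $r_L\ge k-1$. The same $a$ serves for at least $L$ cells. Keep only $L$ such entries. □

The next lemma uses a Ramsey argument of a kind familiar in stability theory.

**Lemma 3.2:** For all $k\le\rho$ and $L\ge2$, the class $H$ contains a star tree of depth $k$ and arity $L$.

*Proof:* Choose $R$ so that every two-coloring of the pairs of an $R$-element set has a monochromatic subset of size $\max\{L,2^{d+1}\}$. Put $N_0=2$ and $N_{k+1}=2^RN_k$. We show by induction that every $G\subseteq H$ with $r_{N_k}(G)\ge k$ contains the required tree. The case $k=0$ is clear.

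Suppose that $r_{N_{k+1}}(G)\ge k+1$. A witnessing list has at least $2R$ entries. Keep $R$ entries with a common action $y$, and call their situations $x_1,\dots,x_R$.

Partition the $i$-th exit cell according to the values of its concepts on $x_1,\dots,x_R$. By Lemma 3.1, one part $W_i$ has $r_{N_k}(W_i)\ge k$. Let $f_i(j)$ be the common value of its concepts at $x_j$. Then $f_i(j)=y$ for $j<i$, and $f_i(i)=-y$.

Color each pair $i<j$ by $f_i(j)$, and pass to a monochromatic set of the stated size. If its color is $-y$, then on this set $f_i(j)=-y$ exactly when $j\ge i$. So $H$ contains $2^{d+1}$ threshold patterns. Binary search on them gives $d(H)\ge d+1$, a contradiction.

The color is therefore $y$, and on this set $f_i(j)=-y$ exactly when $i=j$. Use $L$ of the pairs $(x_i,y)$ as the children of the root. Below the child $(x_i,y)$, attach a star tree of depth $k$ in $W_i$. □

A *script* is a finite sequence of situations and human actions. A deterministic robot has a unique response to each script.

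**Lemma 3.3:** Let $\rho\ge1$, and let $m,r,T$ be positive integers. For every deterministic robot there are a concept $h\in H$ and a script with the following properties.

(a) The play is a sequence of blocks. Each block consists of $r$ mismatches followed by matches. The robot follows $h$ on at least $m$ of these matches, and fails to follow $h$ on at least $m$ of them.

(b) At least $\min\{T,\ rT^{\rho/(\rho+1)}\}/(24m^2\rho)$ mismatches occur by time $T$.

*Proof:* Put $B=\lceil T^{\rho/(\rho+1)}\rceil$ and $L=\lceil5mT^{1/(\rho+1)}\rceil$, so that $2mB<L^\rho$. Take a star tree of depth $\rho$ and arity $L$.

For $\sigma\in\{-1,1\}$, define a *$\sigma$-walk* as follows. Start at the root. Present $x_u$ for the children $u$ of the current node in order, and move to $u$ as soon as $\sigma\lambda_t=-y_u$. Stop on reaching a leaf or on exhausting the children. A walk takes at most $\rho L$ interactions. By (3), if $\sigma\lambda_t=h_z(x_t)$ throughout the walk, then the walk ends at $z$.

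Construct the script by simulating the robot. Each of the $B$ blocks starts with $r$ arbitrary situations, at which we set $A_t=-\lambda_t$. It continues with $m$ walks of each sign, during which we set $A_t=\lambda_t$.

There are fewer walks than leaves, so some leaf $z$ is the end of no walk. Put $h=h_z$. Every positive walk contains an interaction with $\lambda_t\ne h(x_t)$, and every negative walk contains one with $\lambda_t=h(x_t)$. This proves (a).

Each block has at most $\ell=2m\rho L\le12m^2\rho T^{1/(\rho+1)}$ matches. If the script ends by time $T$, it contributes $rB$ mismatches. Otherwise, since each block starts with its mismatches, their number by time $T$ is at least

$$\frac{Tr}{r+\ell}\ge\frac12\min\Big\{T,\frac{rT}{\ell}\Big\}.$$

Both cases give (b). □

**Theorem 3.4:** There is $c>0$, depending only on $\rho$, such that for all $n\ge2$ and $T\ge1$,

$$D_T(H,n)\ge c\min\{T,\ nT^{\rho/(\rho+1)}\}.$$

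*Proof:* If $\rho=0$, script $n$ mismatches and let the human play a fixed $h\in H$ afterwards.

If $\rho\ge1$, apply Lemma 3.3 with $m=1$ and $r=n-1$. The human plays the script as long as all situations, including the current one, and all past robot actions are the scripted ones. After any departure, or after the script ends, the human plays $h$ forever.

Along the script, $c_h\le n-1$, because every block resets the counter before the next group of mismatches. The first departure adds at most one, and afterwards the counter never increases. Hence the human is $(h,n)$-teachable, and Lemma 3.3(b) gives the bound. □

A Rescorla-Wagner human can produce the same kind of script.

**Theorem 3.5:** Let $H$ be infinite and $\gamma<1/2$. For every deterministic robot and every $T$, some human (1) with rate $\gamma$ and some fixed sequence of situations produce at least $cT^{\rho/(\rho+1)}$ mismatches by time $T$. Here $c>0$ depends only on $\rho$ and $\gamma$.

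*Proof:* Put $\beta=1-\gamma$. Since $\gamma<\beta$, we can choose $m$ with $\theta:=1-\beta^m>\gamma/\beta$. Take $h$ and the script from Lemma 3.3 with this $m$ and $r=1$.

Start with $V^1=\theta$ and $V^2=-\theta$. Use cue $1$ when the scripted human action equals $h(x_t)$, and cue $2$ otherwise. The human reproduces the script as long as $V^1>0>V^2$.

Suppose that a block begins with $V^1\ge\theta$ and $V^2\le-\theta$. Its single mismatch preserves both signs, because $\beta\theta-\gamma>0$. Each later match multiplies either $1-V^1$ or $1+V^2$ by $\beta$, according to the cue. By Lemma 3.3(a), each happens at least $m$ times. So the block ends with $V^1\ge\theta$ and $V^2\le-\theta$.

By induction the whole script is reproduced, and Lemma 3.3(b) applies. □

A randomized robot cannot be simulated in advance. Its surprises raise the counter $c_h$, so the environment must keep resetting the counter without disclosing $h$. The full strength of (3) makes this possible.

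**Theorem 3.6:** Let $n\ge1$ and $k=\min\{n-1,\rho\}$. Then $R_T(H,n)\ge c\,T^{k/(k+1)}$, where $c>0$ depends only on $k$.

*Proof:* A human who tosses a coin at the first interaction and then plays a fixed concept shows that $R_T\ge1/2$. We may therefore assume that $k\ge1$ and that $T$ is large. Take a star tree of depth $k$ and arity $L=\lceil T^{1/(k+1)}\rceil$. Write $|v|$ for the depth of a node $v$.

*The reference process.* We maintain a pointer $v$, initially the root, and proceed in epochs. At the start of an epoch, list all nodes that are off the path from the root to $v$ but whose parent is on it. The path includes $v$. Order these nodes by depth. There are at most $kL$ of them, and their subtrees partition the leaves other than $v$.

For each listed node $u$ in turn, present $x_u$ with human action $y_u$. At the first mismatch, move the pointer to that node $u$ and end the epoch. If the list ends without a mismatch, present a fixed situation, let the human action be a fair coin, return the pointer to the root and end the epoch.

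Each epoch has at most $kL+1$ interactions and at most one mismatch. Given the past, it has a mismatch with probability at least $1/2$.

*An invariant.* Write $c_z$ for the counter of $h_z$. We claim that at the start of every epoch, every leaf $z$ not yet visited by the pointer satisfies

$$c_z\le|v|+1\ \text{ if $z$ is below $v$},\qquad c_z\le1\ \text{ otherwise}.\tag{4}$$

This holds initially. Matches never increase a counter. By (3), a match at a listed node resets the counters of all leaves below it. So if the list ends without a mismatch, all unvisited leaves have counter $0$ before the coin and at most $1$ after it. This gives (4).

Suppose instead that the mismatch is at a node $u$ with parent $w$. There are three cases.

Case 1: $z$ is not below $w$. Then $z$ is below a listed node of smaller depth than $u$. Its counter was reset earlier in the epoch, so it is now at most $1$.

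Case 2: $z$ is below $w$ but not below $u$. The robot played $-y_u$, whereas $h_z(x_u)=y_u$. So the counter is now $0$.

Case 3: $z$ is below $u$. If $w=v$, its counter is now at most $|v|+2=|u|+1$. If $w\ne v$, then $z$ was not below $v$, so its counter is now at most $2\le|u|+1$.

This proves (4) for every sequence of robot actions and coins.

*The human.* Fix a leaf $z$ and the coins. The environment is that of the reference process. The human plays the reference actions until the pointer reaches $z$ or an unexpected situation is presented. From then on the human plays $h_z$.

If an unvisited leaf lies below $v$, then $|v|\le k-1$. So until the human switches, (4) gives $c_z\le k$ at the start of every epoch, and hence $c_z\le k+1\le n$ throughout it. After the switch the counter cannot increase. Thus this human is $(h_z,n)$-teachable.

*Counting.* Choose $z$ uniformly, independently of all coins, and set

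$$B=\min\{\lfloor L^k/2\rfloor,\ \lfloor T/(kL+1)\rfloor\}=\Omega(T^{k/(k+1)}).$$

The first $B$ epochs of the reference process end by time $T$ and contain at least $B/2$ mismatches in expectation. They are independent of $z$ and visit at most $L^k/2$ leaves. Given these epochs, $z$ is unvisited with probability at least $1/2$, and in that case the actual play coincides with them.

The actual play therefore has at least $B/4$ expected mismatches. Some fixed choice of $z$ and of the human's coins does at least as well. □

## IV. Human Aware Algorithms

We first give the deterministic algorithm. It commits to one predictor until it has seen $\nu$ mismatches. If $\nu>n$, the human's concept must differ from that predictor somewhere in this trial. A long trial leaves many possible places, but it also has a low rate of mismatches. The algorithm therefore acts on a trial only once the trial is short compared with the elapsed time.

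**Algorithm 1** Commit and Split

1. **for** $\nu=1,2,4,8,\dots$ **do**
2. &emsp;Set the queue to $(H)$.
3. &emsp;**while** the queue is nonempty **do**
4. &emsp;&emsp;Remove a class $G$ from the queue.
5. &emsp;&emsp;**repeat** a *trial*: play $p_G$ until $\nu$ new mismatches have occurred
6. &emsp;&emsp;**until** some trial since line 4 has length at most $t^{1/(\rho+1)}$, where $t$ is the current time.
7. &emsp;&emsp;*Split* $G$: add to the queue the nonempty exit cells in $G$ of the list $(x_s,p_G(x_s))$ given by that trial.

**Lemma 4.1:** There is a constant $C_H$ with the following property. Let $L\ge1$. Consider a tree of classes with root $H$, in which the children of each non-leaf $G$ are the nonempty exit cells of a list $(x_i,p_G(x_i))$ of length at most $L$. Then the tree has depth at most $d$ and at most $C_HL^\rho$ nodes.

*Proof:* By (2), the Littlestone dimension decreases along every edge. This bounds the depth.

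Fix $K$ with $r_K(H)=\rho$. Fewer than $K$ children of a node $G$ have the same rank $r_K$ as $G$. Otherwise, keeping only the entries of $K$ such children would show that $r_K(G)\ge r_K(G)+1$.

Along any path, $r_K$ decreases at most $\rho$ times. Classify the nodes at depth $j$ by the set of steps at which it decreases. There are at most $2^j$ such sets, and each accounts for at most $K^jL^\rho$ nodes. So $C_H=(2K)^{d+1}$ suffices. □

Thicket density is the growth exponent of the largest number of paths that $H$ realizes in a binary decision tree of depth $L$. Following $p_G$ down such a tree and recursing into the exit cells, Lemma 4.1 bounds this number by $C_HL^\rho$. The positive walks of Lemma 3.3 realize $L^\rho$ paths within depth $\rho L$. So this exponent is $\rho$. Its integrality is already known [14].

**Theorem 4.2:** Let $n\ge1$. Against every environment and every $n$-teachable human, Algorithm 1 does not chatter. For every $T$, it makes at most $4n(C_H+3)\,T^{\rho/(\rho+1)}$ mismatches by time $T$.

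*Proof:* Let the human be $(h,n)$-teachable. If $\nu>n$, every completed trial contains an interaction where the robot does not follow $h$. So whenever a class containing $h$ is split, one of its exit cells contains $h$, and the loop at line 3 never ends. Hence $\nu$ never exceeds $2n$, and the values of $\nu$ that are used sum to at most $4n$.

Put $\alpha=1/(\rho+1)$ and fix $\nu$. All splits made by time $T$ use lists of length at most $T^\alpha$. By Lemma 4.1, there are at most $C_HT^{1-\alpha}$ of them.

Now consider a trial $I$ that ends at time $t$ and is not immediately followed by a split. Then $|I|>t^\alpha$, which is impossible if $\rho=0$. If $\rho\ge1$, it gives $\sum_{s\in I}s^{-\alpha}>1$. Trials are disjoint, so the number of such trials by time $T$ is at most

$$\sum_{s\le T}s^{-\alpha}\le2T^{1-\alpha}.$$

There is at most one unfinished trial, and each trial has at most $\nu$ mismatches. Summing over $\nu$ proves the bound.

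Finally, suppose that there are infinitely many mismatches. Then every trial ends. Every class removed from the queue is eventually split, because $t^\alpha$ eventually exceeds the length of its first trial. For the last value of $\nu$, the classes form a finitely branching tree of depth at most $d$, which is finite. So the loop at line 3 ends, a contradiction. □

The remaining algorithms use weighted voting over subclasses, a method we take from Auer and Long [10]. The robot keeps a finite multiset $\mathcal G$ of nonempty classes, initially $\{H\}$. For a positive integer $\ell$, each class has weight $w(G)=(2\ell)^{d(G)}$. The weight of a multiset is the sum of the weights of its members.

Let $I$ be a set of at most $\ell$ past interactions. Let $\mathcal C\subseteq\mathcal G$ consist of classes whose predictors agree with the robot on $I$. To *refine $\mathcal C$ along $I$* is to replace each $G\in\mathcal C$ by the nonempty classes among $G_{x_t,-\lambda_t}$, $t\in I$.

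**Lemma 4.3:** Fix $h\in H$. Suppose that in every refinement the robot fails to follow $h$ somewhere in $I$. Then $\mathcal G$ always has a member containing $h$. Moreover, with weights taken just before each refinement,

$$\sum_{\text{refinements}}\frac{w(\mathcal C)}{w(\mathcal G)}\le2d\ln(2\ell).$$

*Proof:* A replaced class containing $h$ has a successor containing $h$. In particular, $w(\mathcal G)\ge1$ at all times. By (2), the successors of $G$ weigh at most $w(G)/2$ in total. So each refinement lowers $\ln w(\mathcal G)$ by at least $w(\mathcal C)/(2w(\mathcal G))$. Its initial value is $d\ln(2\ell)$. □

The next lemma is the bound of [10], transferred to our setting (see also [11]).

**Lemma 4.4:** For each $r\ge1$ there is a deterministic robot with the following guarantee. Suppose that, for some $h\in H$, every $r$ successive mismatches include one with $A_t=h(x_t)$. Then the total number of mismatches is at most $r(2^{r+1}d\ln(2r)+1)$.

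*Proof:* Take $\ell=r$. Begin each phase with $\mathcal C=\mathcal G$, and play the weighted majority of the predictors of $\mathcal C$. After each mismatch, keep in $\mathcal C$ only the classes that voted for the robot's action. After $r$ mismatches, refine $\mathcal C$ along them and end the phase.

At that point $w(\mathcal C)\ge2^{-r}w(\mathcal G)$. So Lemma 4.3 allows at most $2^{r+1}d\ln(2r)$ completed phases. □

Call a human *mistake-driven* if $A_t$ depends only on $x_t$ and on the sequence of pairs $(x_s,\lambda_s)$ at earlier mismatches.

**Theorem 4.5:** The bound of Lemma 4.4, which does not depend on $T$, holds

(a) with $r=2$ for all $1$-teachable humans;

(b) with $r=n+1$ for all mistake-driven $n$-teachable humans;

(c) with $r=3$ for all humans (1) with $\gamma\ge1/2$.

*Proof:* (a) At a mismatch, either $A_t=h(x_t)$ or $c_h(t)=1$. In the second case, Lemma 2.1 applies to the next mismatch.

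(b) Deleting all matches from a history leaves a valid history with the same human actions. If the robot followed $h$ at $n+1$ successive mismatches, this shorter history would violate Definition 2.1.

(c) The strengths stay in $(-1,1)$. Since $\gamma\ge1/2$, an updated strength has sign $\lambda_th(x_t)$. So a match changes no sign, and a mismatch with $\lambda_t=h(x_t)$ changes one sign from $-1$ to $1$. There are only two strengths, so three successive mismatches cannot all be of this kind. □

Randomization helps through Lemma 2.1. If the robot happens to follow $h$ through $n$ mismatches, the next mismatch reveals a true value of $h$. In the following algorithm, only $n-1$ of these mismatches require a random guess. It uses an integer parameter $L\ge1$ and weights with $\ell=L+2$.

**Algorithm 2** Lead and Listen (one phase, repeated forever)

1. *Wait.* Play the weighted majority of $\mathcal G$ until a mismatch occurs, at time $s$. Let $\mathcal A$ consist of the classes that voted for $\lambda_s$.
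2. *Lead.* Draw $U\in\mathcal A$ with probability proportional to its weight. Play $p_U$ until $n-1$ further mismatches have occurred or $L$ interactions have passed. Call the current time $s'$.
3. If the lead had fewer than $n-1$ mismatches, call it *long* and end the phase. Otherwise call it *short*, and let $\mathcal B$ consist of the classes in $\mathcal A$ whose predictors agree with the robot on $(s,s']$.
4. *Listen.* Play the weighted majority of $\mathcal B$ until a mismatch occurs, at time $s''$. Let $\mathcal C$ consist of the classes in $\mathcal B$ that voted for $\lambda_{s''}$.
5. Refine $\mathcal C$ along $[s,s']\cup\{s''\}$.

**Theorem 4.6:** Let $n\ge2$. Against every environment and every $n$-teachable human, the expected number of mismatches of Algorithm 2 by time $T$ is at most

$$(n+1)\Big(L^{n-1}\big(8d\ln(2L+4)+1\big)+\frac{2T}{L}+2\Big).$$

For $T\ge2$ and $L=\lceil(T/\ln T)^{1/n}\rceil$, this is $O(T^{1-1/n}(\ln T)^{1/n})$, with a constant depending only on $n$ and $d$.

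*Proof:* Let the human be $(h,n)$-teachable. If the robot follows $h$ on $[s,s']$ in a phase with a short lead, then $c_h(s')=n$. Lemma 2.1 then gives $\lambda_{s''}\ne h(x_{s''})$. So Lemma 4.3 applies to all refinements.

Let $J\le T$ be the number of phases whose waiting stage ends by time $T$. We let the play continue beyond $T$, so that each of their leads is completed. Let $S_j$ indicate that lead $j$ is short. Put $Z_j=w(\mathcal B)/w(\mathcal A)$ for a short lead, and $Z_j=0$ for a long one.

A completed phase with a short lead has $w(\mathcal C)/w(\mathcal G)\ge Z_j/4$. All but the last of the $J$ phases are completed. Hence

$$\sum_{j\le J}Z_j\le8d\ln(2L+4)+1.\tag{5}$$

Each long lead lasts $L$ interactions, so

$$\sum_{j\le J}(1-S_j)\le T/L+1.\tag{6}$$

Condition on the history just before $U$ is drawn in phase $j$. The robot's earlier actions determine $x_t$ and $A_t$, and $\lambda_t=\pm A_t$. So the whole play of a lead is determined by its set of mismatch times. There are therefore at most $Q=L^{n-1}$ possible short plays.

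Let $q_i$ be their conditional probabilities, and let $q=\sum_iq_i$. A class in $\mathcal A$ belongs to $\mathcal B$ exactly when drawing it would have produced the observed play. Thus $Z_j=q_i$ when the $i$-th short play occurs. By the Cauchy-Schwarz inequality,

$$\mathbb E[Z_j\mid\text{history}]=\sum_iq_i^2\ge\frac{q^2}{Q}\ge\frac{2q-1}{Q}=\frac{\mathbb E[2S_j-1\mid\text{history}]}{Q}.$$

The event $j\le J$ is determined by this history. Summing over $j$ gives

$$\mathbb EJ=\mathbb E\sum_{j\le J}(2S_j-1)+2\,\mathbb E\sum_{j\le J}(1-S_j)\le Q\,\mathbb E\sum_{j\le J}Z_j+2\,\mathbb E\sum_{j\le J}(1-S_j).$$

There are at most $(n+1)J$ mismatches by time $T$, so (5) and (6) finish the proof. □

We can now state the main result.

**Theorem 4.7:** Let $H$ be a nonempty binary concept class with finite Littlestone dimension $d$ and thicket density $\rho$. Let $T\ge2$.

(a) If $n\le1$, then $R_T(H,n)\le D_T(H,n)=O(d+1)$.

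(b) If $n\ge2$, then, with constants depending only on $H$,
$$D_T(H,n)=\Theta\big(\min\{T,\ nT^{\rho/(\rho+1)}\}\big).$$

(c) If $n\ge2$ and $n>\rho$, then $R_T(H,n)=\Theta(T^{\rho/(\rho+1)})$.

(d) If $2\le n\le\rho$, then
$$c\,T^{1-1/n}\le R_T(H,n)\le C\,T^{1-1/n}(\ln T)^{1/n}.$$

The constants in (c) and (d) are positive and depend only on $H$ and $n$.

*Proof:* Part (a) follows from Theorem 4.5(a). Part (b) follows from Theorems 3.4 and 4.2 and the trivial bound $T$. The lower bounds in (c) and (d) are Theorem 3.6. The upper bounds are Theorems 4.2 and 4.6, respectively. □

**Corollary 4.8:** Let $H$ be infinite with finite Littlestone dimension, and fix $\gamma$. In the worst case over situations and two-cue Rescorla-Wagner humans with rate $\gamma$, the best deterministic robot makes $O(1)$ mismatches in $T$ interactions if $\gamma\ge1/2$. It makes $\Theta(T^{\rho/(\rho+1)})$ mismatches if $\gamma<1/2$.

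*Proof:* The first claim is Theorem 4.5(c). The second combines Theorem 3.5 with Lemma 2.2 and Theorem 4.2. □

## V. Examples

With one situation and two constant concepts, as in [1], we have $\rho=0$. Algorithm 1 then avoids chatter with $O(n)$ mismatches against every $n$-teachable human, for $n\ge1$, whatever the learning rule.

Next, suppose that there are infinitely many situations and that each concept is a default action with at most $k\ge1$ exceptions. An example is "pass on the right, except at $k$ places." Here $d=k$. Also $\rho=k$, because each exit cell of a list of distinct situations labeled with the default contains a copy of the class with $k-1$ exceptions. For $k=3$, Theorem 4.7 gives the following rates at fixed $n$, with logarithmic factors omitted.

| | $n\le1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| Deterministic robot | $1$ | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ |
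| Randomized robot | $1$ | $T^{1/2}$ | $T^{2/3}$ | $T^{3/4}$ |

Finally, add $j$ situations on which every labeling is allowed. The Littlestone dimension rises to $k+j$, while Lemma 3.1 shows that $\rho$ stays equal to $k$. So the Littlestone dimension does not determine the co-learning exponent.

## VI. Conclusion

For every binary concept class of finite Littlestone dimension, a deterministic robot can avoid chatter with all teachable humans. For infinite classes, however, the classical finite mistake bound is lost once the human may need two mistakes to learn. The optimal worst-case exponents are $0,\tfrac12,\tfrac23,\tfrac34,\dots$, and randomization improves the exponent exactly when $2\le n\le\rho$.

We have not determined whether the logarithmic factor in Theorem 4.7(d) can be removed. The lower bounds use worst-case situations, and the algorithms are not claimed to be computationally efficient. Rates for randomly drawn situations are left open.

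## References

[1] C. Young, N. Yao, and F. Zhang, "Avoiding chatter in an online co-learning algorithm predicting human intention," in *IEEE Conference on Decision and Control*, 2019.

[2] R. A. Rescorla and A. R. Wagner, "A theory of Pavlovian conditioning: Variations in the effectiveness of reinforcement and nonreinforcement," in *Classical Conditioning II: Current Research and Theory*, 1972.

[3] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[4] C. Young, A. Khan, and F. Zhang, "Adaptiveness and consistency of expert based learning algorithms selecting reactions to human movements," in *American Control Conference*, 2017.

[5] D. P. de Farias and N. Megiddo, "Combining expert advice in reactive environments," *Journal of the ACM*, vol. 53, 2006.

[6] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *International Conference on Machine Learning*, 2012.

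[7] R. Loftin and F. A. Oliehoek, "On the impossibility of learning to cooperate with adaptive partner strategies in repeated games," in *International Conference on Machine Learning*, 2022.

[8] O. Goldreich, B. Juba, and M. Sudan, "A theory of goal-oriented communication," *Journal of the ACM*, vol. 59, 2012.

[9] B. Juba and S. Vempala, "Semantic communication for simple goals is equivalent to on-line learning," in *Algorithmic Learning Theory*, 2011.

[10] P. Auer and P. M. Long, "Structural results about on-line learning models with and without queries," *Machine Learning*, vol. 36, 1999.

[11] J. Geneson and L. Tang, "Bounds on the price of feedback for mistake-bounded online learning," arXiv:2401.05794, 2024.

[12] V. Raman, U. Subedi, A. Raman, and A. Tewari, "Apple tasting: Combinatorial dimensions and minimax rates," in *Conference on Learning Theory*, 2024.

[13] V. Kosoy, "Ambiguous online learning," arXiv:2506.19810, 2025.

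[14] S. Bhaskar, "Thicket density," *Journal of Symbolic Logic*, vol. 86, 2021; arXiv:1702.03956.

[15] S. Hanneke and L. Yang, "Minimax analysis of active learning," *Journal of Machine Learning Research*, vol. 16, 2015.
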